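# A SHORT CONVERGENCE PROOF FOR BERTSEKAS' APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

Bertsekas' method minimizes a smooth function of $x$ and of finitely many terms $\max\{0,f_i(x)\}$, with smooth $f_i$, by rounding off these terms. We derive its convergence theory from one integral formula and one inequality. Assuming exact minimization and a penalty parameter tending to infinity, we obtain the error bound (when a certain derivative bound is finite), optimality of limit points (for a closed feasible set), and the multiplier conditions (for a closed convex feasible set). The proof uses only elementary calculus and also covers nested terms. The saving is modest, and the last step in the error bound is unchanged.

## 1. Introduction

Smoothing is a standard way of bringing differentiable methods to bear on nondifferentiable problems. An early scheme of this kind, due to Bertsekas [3], applies to the problem

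$$
\text{minimize } G(x)=g[x,\gamma[f_1(x)],\dots,\gamma[f_m(x)]],\qquad \text{subject to } x\in Q, \tag{1}
$$

where $\gamma(t)=\max\{0,t\}$, the set $Q\subset\mathbf R^n$ is nonempty, and $g:\mathbf R^{n+m}\to\mathbf R$ and $f_i:\mathbf R^n\to\mathbf R$ are continuously differentiable. Each *kink* $\gamma(t)$ is replaced by

$$
\tilde\gamma(t,y,c)=\begin{cases}
t-(1-y)^2/(2c) & \text{if } 1\le y+ct,\\
yt+ct^2/2 & \text{if } 0\le y+ct\le 1,\\
-y^2/(2c) & \text{if } y+ct\le 0,
\end{cases} \tag{2}
$$

where $0\le y\le1$ and $c>0$.

The main theorem of [3] concerns exact minimizers of the smoothed problems as $c\to\infty$, and has three parts:

- Their cost is within $L/c$ of the optimum, if a derivative bound $L$ is finite (Proposition 2.1).
- Their limit points are optimal, if $Q$ is closed (Corollary 2.4).
- The limits of the associated multipliers satisfy a first order condition, if $Q$ is closed and convex (Proposition 3.1).

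We prove these and the other numbered results of [3], keeping the numbering and assuming none of them.

The starting point is to write (2) as an integral. Let $\pi(v)=\min\{1,\max\{0,v\}\}$. Then

$$
\tilde\gamma(t,y,c)=\frac1c\int_y^{y+ct}\pi(v)\,dv. \tag{3}
$$

Indeed, $\pi$ has the primitive equal to $v-\frac12$, $v^2/2$ and $0$ on $[1,\infty)$, $[0,1]$ and $(-\infty,0]$, respectively. Evaluating it at $y+ct$, subtracting $y^2/2$ and dividing by $c$ gives the three lines of (2).

Two properties can be read off from (3). First, since $\pi$ is continuous, $\tilde\gamma$ is continuously differentiable in $t$, with

$$
\frac{\partial\tilde\gamma}{\partial t}(t,y,c)=\pi(y+ct). \tag{4}
$$

Second, $c\,[\gamma(t)-\tilde\gamma(t,y,c)]$ equals

$$
\int_y^{y+ct}(1-\pi)\quad\text{if } t\ge0,\qquad\qquad \int_{y+ct}^{y}\pi\quad\text{if } t\le0 .
$$

Both integrands are nonnegative, and $\int_0^\infty(1-\pi)=\int_{-\infty}^1\pi=\frac12$. Geometrically, the error is an area inside one of the two triangles into which the diagonal cuts the unit square. Hence

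$$
0\le\gamma(t)-\tilde\gamma(t,y,c)\le \frac1{2c}. \tag{5}
$$

The devices used here have a history. Chen and Mangasarian [8] smooth $\gamma$ by integrating a smoothed step function, and (3) is their construction for a uniform density, shifted according to $y$. Ben-Tal and Teboulle [2] obtain approximations by rescaling a single convex function. Limits of smoothed gradients are studied in [7, 9]. Far more general convergence theories, based on epi-convergence and graphical convergence of subdifferentials, are given in [6, 14]. Our proof of Corollary 2.4 is the elementary core of the standard argument for convergence of minimizers [13, Chapter 7].

The shortest alternative known to us uses the representation

$$
\tilde\gamma(t,y,c)=\max_{0\le u\le1}\{ut-(u-y)^2/(2c)\},
$$

of the type used in [1, 12]. It gives (5) just as quickly. To get (4), however, one must also invoke a theorem on differentiating a maximum, or match the branches of (2) at their junctions. Formula (3) needs neither.

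Compared with [3], there are two savings. The properties (4) and (5), stated there without proof, no longer require separate branch-by-branch verifications. Also, optimality of limit points is obtained in [3] by way of the error bound, its corollary for bounded sets, a restriction to a sphere, and an enlargement of that sphere. Here this chain is replaced by one passage to the limit.

We do not claim a new principle. For Proposition 2.1 taken alone, the simplification is confined to the proof of (5), and the remaining step is that of [3]. The method was developed further in [4, 5], and we have not compared the proofs there line by line with ours.

Section 2 treats costs and limit points, and Section 3 treats multipliers. Section 4 applies the same argument to nested kinks. Section 5 shows that the error bound is sharp and contains both steps of its proof as special cases.

## 2. Convergence of costs and minimizers

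Let

$$
c_k\ge c_0>0,\qquad c_k\to\infty,\qquad 0\le y_k^i\le1\quad(i=1,\dots,m),
$$

the parameters being otherwise arbitrary. Let $G_k$ be obtained from $G$ by replacing each $\gamma[f_i(x)]$ with $\tilde\gamma[f_i(x),y_k^i,c_k]$. As in [3], we assume that $G_k$ attains its minimum over $Q$, and we let $x_k$ be any minimizer. We write $g^*=\inf_Q G$, and denote the last $m$ arguments of $g$ by $t=(t_1,\dots,t_m)$.

We regard the smoothing errors as extra variables of one fixed continuous function,

$$
\Phi(x,e)=g[x,\gamma[f_1(x)]-e^1,\dots,\gamma[f_m(x)]-e^m].
$$

Thus $G(x)=\Phi(x,0)$ and $G_k(x)=\Phi(x,e_k(x))$, where by (5)

$$
e_k^i(x):=\gamma[f_i(x)]-\tilde\gamma[f_i(x),y_k^i,c_k]\in[0,1/(2c_k)]. \tag{6}
$$

The definition of $x_k$ now reads

$$
\Phi(x_k,e_k(x_k))\le\Phi(x,e_k(x))\qquad\text{for all } x\in Q. \tag{7}
$$

The three parts of the theorem follow by dropping the errors in (7), by taking its limit, and by taking the limit of its first order condition.

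**Proposition 2.1.** *Let*

$$
L=\sum_{i=1}^m\ \sup_{(x,t)\in M}\left|\frac{\partial g}{\partial t_i}(x,t)\right|,
$$

$$
M=\Big\{(x,t):\ x\in Q,\ \ \gamma[f_i(x)]-\frac1{2c_0}\le t_i\le\gamma[f_i(x)],\ \ i=1,\dots,m\Big\}.
$$

*If $L$ is finite, then $g^*$ is finite and*

$$
0\le G(x_k)-g^*\le L/c_k,\qquad k=0,1,\dots. \tag{8}
$$

**Proof.** For $x\in Q$ and $e\in[0,1/(2c_0)]^m$, the mean value theorem, applied along a segment lying in $M$, gives

$$
|\Phi(x,e)-\Phi(x,0)|\le L\max_i e^i. \tag{9}
$$

By (6), replacing the errors by zero therefore changes each side of (7) by at most $L/(2c_k)$. So $G(x_k)\le G(x)+L/c_k$ for all $x\in Q$. Taking the infimum over $x$, and noting that $x_k\in Q$, we obtain (8). ∎

**Corollary 2.2.** *If $Q$ is bounded, then $G(x_k)\to g^*$.*

**Proof.** The set $M$ is bounded and the derivatives of $g$ are continuous, so $L$ is finite. ∎

**Corollary 2.3.** *If $g(x,t)=g_0(x)+\sum_i t_i$, then $0\le G(x_k)-g^*\le m/(2c_k)$.*

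**Proof.** Here $\Phi(x,e)=G(x)-\sum_i e^i$. By (6) and (7), for all $x\in Q$,

$$
G(x_k)-G(x)\le\sum_i\,[e_k^i(x_k)-e_k^i(x)]\le m/(2c_k).\qquad∎
$$

This is half the bound stated in [3]. The next result is a corollary of (7) alone, and does not require $L$ to be finite.

**Corollary 2.4.** *If $Q$ is closed, every limit point $\bar x$ of $\{x_k\}$ solves problem (1).*

**Proof.** We have $\bar x\in Q$. Fix $x\in Q$ and take the limit in (7) along a subsequence on which $x_k\to\bar x$. The errors tend to zero by (6), so $\Phi(\bar x,0)\le\Phi(x,0)$. ∎

Only the continuity of $g$ and the $f_i$ was used in this last proof.

## 3. Multipliers and first order conditions

The multiplier estimates of [3] are the slopes of the smoothed kinks at $x_k$:

$$
\tilde y_k^i=\pi\big(y_k^i+c_kf_i(x_k)\big),\qquad i=1,\dots,m. \tag{10}
$$

For $u\in\mathbf R^m$, define the continuous function

$$
V(x,t,u)=\nabla_xg(x,t)+\sum_{i=1}^m\frac{\partial g}{\partial t_i}(x,t)\,u^i\,\nabla f_i(x).
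$$

By (4) and the chain rule, $\nabla G_k(x_k)=V(x_k,t_k,\tilde y_k)$, where the vector $t_k$ has components $\gamma[f_i(x_k)]-e_k^i(x_k)$.

**Proposition 3.1.** *Let $Q$ be closed and convex, and let $(\bar x,\bar y)$ be a limit point of $\{(x_k,\tilde y_k)\}$. Then $\bar x$ solves problem (1). Moreover, with $\bar t_i=\gamma[f_i(\bar x)]$,*

$$
\langle V(\bar x,\bar t,\bar y),\,x-\bar x\rangle\ge0\qquad\text{for all } x\in Q, \tag{11}
$$

$$
0\le\bar y^i\le1,\qquad \bar y^i=0\ \text{ if } f_i(\bar x)<0,\qquad \bar y^i=1\ \text{ if } f_i(\bar x)>0. \tag{12}
$$

**Proof.** Optimality is Corollary 2.4. For $x\in Q$, the point $x_k$ minimizes $G_k$ on the segment joining it to $x$, so

$$
\langle V(x_k,t_k,\tilde y_k),\,x-x_k\rangle\ge0 .
$$

Along a subsequence with $(x_k,\tilde y_k)\to(\bar x,\bar y)$ we have $t_k\to\bar t$ by (6), and (11) follows.

The values of $\pi$ lie in $[0,1]$. If $f_i(\bar x)$ is negative or positive, the argument of $\pi$ in (10) tends along the subsequence to $-\infty$ or $+\infty$, respectively. Then $\tilde y_k^i$ is eventually $0$ or $1$, which proves (12). ∎

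The following necessary condition is stated in [3] for isolated local minima. We remove that restriction by adding a squared distance to the cost, a familiar device in penalty proofs of multiplier rules [11].

**Proposition 3.2.** *Let $Q$ be closed and convex, and let $\bar x$ be a local minimum of problem (1). Then (11) and (12) hold for some $\bar y$.*

**Proof.** Choose a closed ball $B$ of positive radius, centered at $\bar x$, such that $\bar x$ minimizes $G$ over $Q\cap B$. Apply the method on $Q\cap B$ to $g(x,t)+|x-\bar x|^2$. This new problem has $\bar x$ as its only solution.

By compactness, the minimizers $x_k$ exist and $\{(x_k,\tilde y_k)\}$ has a limit point. By Proposition 3.1, this point has the form $(\bar x,\bar y)$. The added term has zero gradient at $\bar x$, so (12) holds, and (11) holds for $x\in Q\cap B$. For any other $x\in Q$, apply (11) to $\bar x+s(x-\bar x)$ with small $s>0$, and divide by $s$. ∎

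## 4. Nested kinks

The formal analysis in [3] is restricted to problem (1), although the method is proposed there also for kinks occurring inside other kinks. These arise, for instance, when a finite maximum is built up from $\max\{a,b\}=a+\gamma(b-a)$. The preceding proofs cover this case once the kinks are listed in order of evaluation, as in Griewank's abs-normal form [10].

Let each $f_i$ now be a continuously differentiable function of $(x,t_1,\dots,t_{i-1})$. Define $t(x,e)$ and $\Phi$ by

$$
t_i=\gamma[f_i(x,t_1,\dots,t_{i-1})]-e^i\quad(i=1,\dots,m),\qquad \Phi(x,e)=g[x,t(x,e)]. \tag{13}
$$

The cost is $G(x)=\Phi(x,0)$. The function $G_k$ is computed by the same recursion with $e=0$ and with the $i$th kink replaced by $\tilde\gamma(\cdot,y_k^i,c_k)$. Let $s_k^i(x)$ be the argument of the $i$th smoothed kink in this computation, and put $\tilde y_k^i=\pi(y_k^i+c_ks_k^i(x_k))$. Finally, let

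$$
V(x,t,u)=\nabla_xg+\sum_{i=1}^m\frac{\partial g}{\partial t_i}\,v_i,\qquad
v_i=u^i\Big(\nabla_xf_i+\sum_{j<i}\frac{\partial f_i}{\partial t_j}\,v_j\Big),
$$

with all derivatives evaluated at $(x,t)$. The assumptions on $c_k$, $y_k^i$ and $x_k$ are those of Section 2.

**Proposition 4.1.** *For the nested problem:*

(a) *The bound (8) holds for every finite $L$ that satisfies (9) for all $x\in Q$ and $e\in[0,1/(2c_0)]^m$. Such an $L$ exists if $Q$ is bounded.*

(b) *Corollary 2.4 and Propositions 3.1 and 3.2 hold under their respective assumptions on $Q$, with $\bar t=t(\bar x,0)$ and with $f_i(\bar x,\bar t_1,\dots,\bar t_{i-1})$ in place of $f_i(\bar x)$.*

**Proof.** The maps $t(\cdot,\cdot)$ and $\Phi$ are compositions of locally Lipschitz functions. They are therefore continuous, and Lipschitz on compact sets, which gives the existence of $L$ for bounded $Q$.

Put $e_k^i(x)=\gamma[s_k^i(x)]-\tilde\gamma[s_k^i(x),y_k^i,c_k]$. By (5), this lies in $[0,1/(2c_k)]$. By induction on $i$, the recursion (13) with $e=e_k(x)$ reproduces the computation of $G_k(x)$. Hence (7) holds, and the proofs of Proposition 2.1 and Corollary 2.4 apply.

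The function $V$ is continuous. By (4) and the chain rule, $\nabla G_k(x_k)=V(x_k,t_k,\tilde y_k)$ with $t_k=t(x_k,e_k(x_k))$. Along any subsequence with $x_k\to\bar x$, we have $t_k\to\bar t$ and $s_k^i(x_k)\to f_i(\bar x,\bar t_1,\dots,\bar t_{i-1})$. These are the only further facts used in Section 3. ∎

## 5. An example

The proof of Proposition 2.1 rests on the scalar error estimate and the mean value inequality. Both can be recovered from the proposition itself.

Fix $s\in\mathbf R$, $y\in[0,1]$, $c>0$ and a continuously differentiable $h:\mathbf R\to\mathbf R$. Take $n=m=1$, $y_0^1=y$, $c_0=c$, and

$$
Q=[-1,1],\qquad f_1\equiv s,\qquad g(x,t)=x\,[h(t)-h(\tilde\gamma(s,y,c))].
$$

Then $G_0\equiv0$, so any point of $Q$ may serve as $x_0$. On the other hand, $G(x)=x\Delta$, where $\Delta=h(\gamma(s))-h(\tilde\gamma(s,y,c))$. Choosing $x_0=\pm1$ so that $G(x_0)=|\Delta|$, we get $G(x_0)-g^*=2|\Delta|$. Thus (8) at $k=0$ says that

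$$
|h(\gamma(s))-h(\tilde\gamma(s,y,c))|\le\frac1{2c}\,\max\Big\{|h'(t)|:\ \gamma(s)-\frac1{2c}\le t\le\gamma(s)\Big\}. \tag{14}
$$

For $h(t)=t$, this is the estimate $|\gamma-\tilde\gamma|\le1/(2c)$. For $y=0$ and $s=1/c$, it is the mean value inequality on $[1/(2c),1/c]$, and hence, by translating $h$ and varying $c$, on any compact interval. Making both choices at once gives equality in (14), so the constant in (8) cannot be reduced in general.
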